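\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\Scc}{\mathrm{Scc}}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\ecn}{\mathrm{ecn}}
\newcommand{\ecnbd}{\mathrm{ecn}_{BD}}
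\newcommand{\doop}{\mathrm{do}}
\newcommand{\reach}{\rightsquigarrow}

\title{On Short Proofs of Adjustment Criteria for Micro Causal Effects in Summary Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary causal graph (SCG) records which time series influence which, but not at what lags. An adjustment set chosen from an SCG must therefore work in every full-time graph that the SCG may stand for. Belciug, Ferreira and Assaad stated three conditions that describe when such a set exists for the effect of $X_{t-\gamma}$ on $Y_t$, and introduced the SCG-back-door criterion, which lists seven families of sets. Their soundness proof analyzes paths family by family, and their existence theorem relies on two earlier papers. In this paper, we give short, direct proofs of both theorems. One lemma about directed acyclic graphs covers all seven families, leaving only set inclusions to check, and two spanning trees give the necessity of the three conditions. We also show that two of the families are unsound as printed. We prove them after replacing ``path'' by ``walk'' in their definition.
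\end{abstract}

\section{Introduction}

Covariate adjustment is the usual way to estimate a causal effect from observational data. When a causal directed acyclic graph (DAG) is available, the back-door criterion \citep{Pearl_1993} supplies valid adjustment sets, and the adjustment criterion \citep{Shpitser_2010} describes all of them. Two choices stand out. One can adjust next to the treatment, on its parents, or next to the outcome, on the parents of the causal nodes that do not descend from the treatment. The second choice has the smallest asymptotic variance \citep{Henckel_2022}.

In longitudinal studies, one often knows only a summary causal graph (SCG), which has one node per time series and may have cycles. \citet{Assaad_2024} found sufficient conditions for identifying the effect of $X_{t-\gamma}$ on $Y_t$ by adjustment from an SCG. Their proof matches back-door paths of the full-time graphs with $\sigma$-active paths of the SCG. \citet{Yvernes_2025a} obtained necessity as part of a theory for multiple interventions. \citet{Belciug_2025} then translated these conditions into three conditions on kinship relations (their Theorem~1). Their main result is the soundness of the SCG-back-door criterion (their Theorem~2), which has seven items. Its proof goes through a four-case analysis of paths for each of three items, adapts this analysis to a fourth, and follows a path edge by edge for a fifth.

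In this paper, we prove both theorems without using any earlier result on SCGs. In each full-time graph we consider two sets, a boundary on the side of the treatment and a boundary on the side of the outcome. An unblocked back-door path has to pass through an unadjusted node of each, and every item of the criterion adjusts for one of the two in full. The side may depend on the unknown graph, which is what lets a single lemma handle all the items. The two boundaries are modeled on the two classical adjustment sets above. The idea that identifiability is governed by collider-free back-door paths among the variables that cannot be adjusted for is due to \citet{Yvernes_2025a,Yvernes_2025b}, and has a precursor in the ambiguous vertices of \citet{Assaad_2024}. Our contribution is the reduction of the whole criterion to one lemma, together with a short construction for necessity.

The statements of \citet{Belciug_2025} cannot be proved exactly as printed. Two items of the criterion accept biased sets, so we amend one word in their definition. In addition, the third identifiability condition is printed in two inequivalent forms, and the possible descendants of the treatment can be read in two ways. We specify the readings that are correct and give counterexamples to the others.

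Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the two lemmas and the two theorems. Section~\ref{sec:discussion} compares our statements with the printed ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries and problem setup}
\label{sec:prelim}

We consider a structural causal model whose variables are the values $V_r$ of finitely many time series $V$ over an interval of integer times $r$. Its graph $\G$ is the \emph{full-time DAG} (FT-DAG). Each edge has the form $U_{r-\ell}\to V_r$, with a lag $0\le\ell\le\gm$.

\begin{assumption}[No hidden confounding]
Distinct variables have mutually independent noise terms.
\end{assumption}

\begin{assumption}[Causal stationarity]
\label{ass:stat}
The presence of an edge $U_{r-\ell}\to V_r$ does not depend on $r$.
\end{assumption}

\begin{definition}[Summary causal graph]
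The SCG $\Gs$ of $\G$ has the time series as nodes, and an edge $U\to V$, possibly a self-loop, whenever $\G$ has an edge $U_{r-\ell}\to V_r$. We then call $\G$ \emph{compatible} with $\Gs$.
\end{definition}

We fix an SCG $\Gs$, distinct series $X$ and $Y$, and a lag $\gamma\ge0$, and we write $\tau=t-\gamma$. The time interval is assumed to contain $[\tau-\gm,t]$. The \emph{micro causal effect} is $\Pr(y_t\mid\doop(x_\tau))$.

\textbf{FT-DAG concepts.} We write $\Pa$, $\Ch$, $\An$ and $\De$ for parents, children, ancestors and descendants, taking unions when the argument is a set. Every node is its own ancestor and descendant. A \emph{walk} may repeat nodes and edges, whereas a \emph{path} may not. Either is \emph{back-door} if its first edge points into its first node. An inner node is a \emph{collider} if both of its edges on the walk point into it. A set $\bZ$ \emph{blocks} a path if some inner non-collider is in $\bZ$ or some collider has no descendant in $\bZ$. A set $\bZ$ containing neither $X_\tau$ nor $Y_t$ is \emph{valid} in $\G$ if
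\begin{equation}
\label{eq:adj}
\Pr(y_t\mid\doop(x_\tau))=\sum_{z}\Pr(y_t\mid x_\tau,z)\Pr(z)
\end{equation}
in every structural causal model with graph $\G$ in which $\Pr(x_\tau\mid z)>0$ for all values $z$ of $\bZ$. We use two classical facts about DAGs.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $\bZ$ satisfies the \emph{back-door criterion}, that is, it contains no descendant of $X_\tau$ and blocks every back-door path from $X_\tau$ to $Y_t$, then $\bZ$ is valid \citep{Pearl_1993}.
\item\label{F2} A valid set blocks every back-door path from $X_\tau$ to $Y_t$. It contains no descendant of any node other than $X_\tau$ on a directed path from $X_\tau$ to $Y_t$ \citep[Theorem~3]{Shpitser_2010}.
\end{enumerate}

\textbf{SCG concepts.} Kinship relations refer to $\Gs$ unless another graph is named. The strongly connected component of $V$ is $\Scc(V)=\An(V)\cap\De(V)$. The set $\cn$ of \emph{causal nodes} consists of the nodes other than $X$ on directed paths from $X$ to $Y$, and the set of \emph{extended causal nodes} is $\ecn=\bigcup_{V\in\cn}\Scc(V)$. For a set $\bW$ of series, let $[\bW]_a^b=\{V_r\mid V\in\bW,\ a\le r\le b\}$ and $[\bW]_a=[\bW]_a^a$. The set of \emph{possible descendants} of $X_\tau$ is
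\begin{equation}
\label{eq:D}
\bD=\{X_\tau\}\cup\{V_r\mid V\in\De(\Ch(X)),\ r\ge\tau\};
\end{equation}
Section~\ref{sec:discussion} covers the variant that takes $\gm$ into account. The set $\bD$ is closed under taking children in every compatible FT-DAG, and it contains $Y_t$ if $X\in\An(Y)$.

As in the works cited above, identifiability means identifiability by adjustment: a single set must be valid in all compatible FT-DAGs. We address two problems, using only \ref{F1} and \ref{F2}.

\begin{problem}
Determine when the micro causal effect is identifiable by adjustment.
\end{problem}

\begin{problem}
Prove the soundness of all items of the SCG-back-door criterion with one argument about paths.
\end{problem}

\section{Two boundaries for finding adjustment sets in SCGs}
\label{sec:main}

We begin with the lemma that contains all the reasoning about blocking needed for soundness. Given a DAG $\G$, define
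\[
\bJ=\bD\cap\An(X_\tau,\G),\qquad \bK=\bD\cap\An(Y_t,\G\setminus\{X_\tau\}),
\]
and let $\partial\bW=\Pa(\bW,\G)\setminus\bD$ be the \emph{boundary} of a set $\bW$. Thus $\partial\bJ$ is the boundary on the side of the treatment and $\partial\bK$ is the one on the side of the outcome.

\begin{lemma}
\label{lem:boundary}
Let $\G$ be any DAG, and let $\bD$ be any set that contains $X_\tau$ and $Y_t$ and is closed under taking children. Suppose that $\bJ\cap\bK=\emptyset$. If $\bZ$ is disjoint from $\bD$ and contains $\partial\bJ$ or $\partial\bK$, then $\bZ$ satisfies the back-door criterion in $\G$.
\end{lemma}

The identifiability conditions are the following.
\begin{itemize}
\item[\textbf{A}] $\Scc(X)=\{X\}$.
\item[\textbf{B}] $\gamma=0$, $\Scc(X)\ne\{X\}$ and $\An(Y,\Gs\setminus\{X\})\cap\Scc(X)=\emptyset$.
\item[\textbf{C}] $\gamma=1$, $\Scc(X)=\{X,Y\}$ and $Y$ has no self-loop.
\end{itemize}
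Their role is to keep $\bJ$ and $\bK$ apart.

\begin{lemma}
\label{lem:locate}
Suppose that $X\in\An(Y)$ and that one of \textbf{A}, \textbf{B}, \textbf{C} holds. In every compatible FT-DAG,
\[
\bJ\cap\bK=\emptyset,\qquad \bJ\subseteq[\Scc(X)]_\tau,\qquad \bK\subseteq[\ecn]_\tau^t\cup[\{X\}]_{\tau+1}^t .
\]
Under \textbf{C}, moreover, $\bK\subseteq\{Y_\tau,X_t,Y_t\}$.
\end{lemma}

The two lemmas give the sufficiency half of the first theorem at once. For necessity we build two compatible FT-DAGs from spanning trees. The first forbids adjusting for a certain set, and the second has a collider-free back-door path inside that set.

\begin{theorem}[{cf.\ \citealp[Theorem~1]{Belciug_2025}}]
\label{thm:ident}
If $X\notin\An(Y)$, then $\Pr(y_t\mid\doop(x_\tau))=\Pr(y_t)$. If $X\in\An(Y)$, then the micro causal effect is identifiable by adjustment if and only if one of \textbf{A}, \textbf{B}, \textbf{C} holds.
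\end{theorem}

We now recall the criterion of \citet[Definition~4]{Belciug_2025}, with their numbering of the items. We say that $\bZ$ \emph{covers} $\bP$ if $\bP\setminus\bD\subseteq\bZ$. Let $\ecnbd(\bZ_2)$ be the set of nodes of $\ecn$ that lie on a back-door \emph{walk} from $X$ to $Y$ in $\Gs$ each of whose colliders $C$ has a copy $C_r$ in $\bZ_2$. The printed definition has ``path'' here.

\begin{definition}[SCG-back-door criterion]
\label{def:criterion}
Let $X\in\An(Y)$. A set $\bZ$ of variables with times in $[\tau-\gm,t]$ satisfies the criterion if $\bZ\cap\bD=\emptyset$ and one of the items below holds, together with the condition named in its label.
\begin{description}
\item[A.1, B.1] $\bZ$ covers $[\Pa(\Scc(X))]_{\tau-\gm}^{\tau}$.
\item[A.2] $X$ is on no cycle (self-loops count as cycles), and $\bZ$ covers $[\Pa(\ecn)]_{\tau-\gm}^{t}$.
\item[A.3, B.2] $\gamma=0$ and $\bZ=\bZ_1\sqcup\bZ_2$, where $\bZ_1=[\Pa(\cn\cup\ecnbd(\bZ_2))]_{t-\gm}^{t}\setminus\bD$.
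\item[A.4] $X$ is on a cycle, $\gamma>0$, and $\bZ$ covers $[\Pa(\ecn)]_{\tau-\gm}^{t}\cup[\Pa(X)]_{\tau+1-\gm}^{t}$.
\item[C] $\bZ$ covers $[\Pa(\{X,Y\})]_{t-\gm}^{t}$, and contains $[\Pa(X)]_{\tau-\gm}$ or $[\Pa(Y)]_{\tau-\gm}$.
\end{description}
\end{definition}

\begin{theorem}[{cf.\ \citealp[Theorem~2]{Belciug_2025}}]
\label{thm:sound}
A set $\bZ$ that satisfies the SCG-back-door criterion satisfies the back-door criterion in every compatible FT-DAG. In particular, Equation~\eqref{eq:adj} holds whenever $\Pr(x_\tau\mid z)>0$ for all $z$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

We explain here the three points on which the statements of \citet{Belciug_2025} need care. The proofs of Theorems~\ref{thm:ident} and~\ref{thm:sound} do not depend on this section.

\textbf{Walks and paths.} A back-door path of an FT-DAG can pass through an earlier copy of $X$, so its image in the SCG need not be a path. The printed form of $\ecnbd$ misses such paths, and the printed theorem is false as a result.

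\begin{proposition}
\label{prop:counter}
If $\ecnbd$ is defined with paths, then each of items A.3 and B.2 accepts a set for which Equation~\eqref{eq:adj} fails, in a linear Gaussian model with four series and time-invariant coefficients.
\end{proposition}

The set in this counterexample is also the quasi-optimal set of \citet{Belciug_2025}, whose definition therefore needs the same amendment. Our proof of Theorem~\ref{thm:sound} does cover the printed items A.3 and B.2 whenever $X$ has no parent or $\cn\cup\ecnbd(\bZ_2)=\ecn$. This includes every SCG with $\ecn=\cn$. The other five items do not involve $\ecnbd$.

\textbf{Condition C.} Besides $\gamma=1$, the printed condition asks that $X\rightleftarrows Y$ be the only cycle through $Y$. A footnote offers a replacement: $\Scc(X)\subseteq\{X,Y\}$ and $Y$ has no self-loop. Our Condition~\textbf{C} says that both forms hold. The footnote form adds only graphs that satisfy \textbf{A}, so Theorem~\ref{thm:ident} is exactly the printed theorem in its footnote form.

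The first form alone is too weak: it holds for $W\rightleftarrows X\rightleftarrows Y$, where Theorem~\ref{thm:ident} shows that no common valid set exists. The footnote form alone is too weak for item C. Indeed, take $W\to X\to M\to Y$ together with $W\to M$, and $\gamma=\gm=1$. The item would accept $\{W_{t-1},W_t,M_{t-2}\}$, which does not block $X_{t-1}\leftarrow W_{t-2}\to M_{t-1}\to Y_t$.

\textbf{Possible descendants.} Equation~\eqref{eq:D} follows the description of possible descendants that \citet{Belciug_2025} give, and use in their proof, in which the maximal lag plays no role. Their definition can also be read as the smaller set $\bD'\subseteq\bD$ of variables that descend from $X_\tau$ in some compatible FT-DAG with lags at most $\gm$. The same proof covers this reading.

\begin{proposition}
\label{prop:lag}
If $Y_t\in\bD'$, then Theorem~\ref{thm:sound} remains true with $\bD'$ in place of $\bD$ in Definition~\ref{def:criterion}.
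\end{proposition}

If $Y_t\notin\bD'$, the effect equals $\Pr(y_t)$ and no adjustment is needed. This case has to be excluded. Take $X\to Y\to M\leftarrow W\to X$ with a self-loop on $W$, and let $\gamma=3$ and $\gm=1$. With $\bD'$, item A.2 would accept $\{X_{t-4},X_{t-2},X_{t-1},X_t,M_t\}$, which does not block $X_{t-3}\leftarrow W_{t-3}\to\cdots\to W_t\to M_t\leftarrow Y_t$.

\section{Conclusion}
\label{sec:conclusion}

The seven items of the SCG-back-door criterion are instances of one rule: avoid the possible descendants of the treatment, and contain one of two boundaries in each compatible FT-DAG. This rule gives a short soundness proof and shows how to repair the two items that fail as printed. Together with a spanning-tree construction, it also yields the identifiability conditions directly. The rule is only sufficient for a given set to be valid. We have not tried to describe all valid sets, or to revisit the variance results of \citet{Belciug_2025}.

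\begin{thebibliography}{9}

\bibitem[Assaad et~al.(2024)]{Assaad_2024}
C.~K. Assaad, E.~Devijver, E.~Gaussier, G.~G\"ossler, and A.~Meynaoui.
Identifiability of total effects from abstractions of time series causal graphs.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 244:173--185, 2024. Corrected version: arXiv:2310.14691.

\bibitem[Belciug et~al.(2025)]{Belciug_2025}
I.~Belciug, S.~Ferreira, and C.~K. Assaad.
On efficient adjustment for micro causal effects in summary causal graphs.
arXiv:2512.18315, December 2025.

\bibitem[Henckel et~al.(2022)]{Henckel_2022}
L.~Henckel, E.~Perkovi\'c, and M.~H. Maathuis.
Graphical criteria for efficient total effect estimation via adjustment in causal linear models.
\emph{Journal of the Royal Statistical Society, Series B}, 84(2):579--599, 2022.

\bibitem[Pearl(1993)]{Pearl_1993}
J.~Pearl.
Comment: Graphical models, causality and intervention.
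\emph{Statistical Science}, 8(3):266--269, 1993.

\bibitem[Shpitser et~al.(2010)]{Shpitser_2010}
I.~Shpitser, T.~VanderWeele, and J.~M. Robins.
On the validity of covariate adjustment for estimating causal effects.
In \emph{Uncertainty in Artificial Intelligence}, 2010. arXiv:1203.3515.

\bibitem[Yvernes et~al.(2025a)]{Yvernes_2025a}
C.~Yvernes, E.~Devijver, and E.~Gaussier.
Complete characterization for adjustment in summary causal graphs of time series.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 286:4844--4871, 2025.

\bibitem[Yvernes et~al.(2025b)]{Yvernes_2025b}
C.~Yvernes, C.~K. Assaad, E.~Devijver, and E.~Gaussier.
Identifiability by common backdoor in summary causal graphs of time series.
arXiv:2506.14862, 2025.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
No node of $\bD$, and in particular not $X_\tau$, has a descendant in $\bZ$. Suppose that a back-door path $\pi$ from $X_\tau$ to $Y_t$ is not blocked. Then $\pi$ has no collider in $\bD$. If $\pi$ stayed in $\bD$, it would have the form $X_\tau\leftarrow\cdots\leftarrow U\to\cdots\to Y_t$, possibly with $U=Y_t$, and $U$ would lie in $\bJ\cap\bK$. So $\pi$ leaves $\bD$.

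Follow $\pi$ from either endpoint up to the first node $W$ outside $\bD$. Since $\bD$ is closed under taking children, the edge just crossed points out of $W$. Hence $W$ is a non-collider, and $W\notin\bZ$. As there is no collider in $\bD$, the part of $\pi$ from $W$ back to the endpoint is directed. Starting from $X_\tau$, we thus find a node of $\partial\bJ\setminus\bZ$, and starting from $Y_t$, a node of $\partial\bK\setminus\bZ$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Edges never go back in time. So $V_r\in\bJ$ implies $r=\tau$ and $V\in\De(X)\cap\An(X)=\Scc(X)$. Likewise, $V_r\in\bK$ implies that $\tau\le r\le t$ and that $V$ lies on a directed walk from $X$ to $Y$. Cutting out closed subwalks turns this walk into a path that meets the same strongly connected components. Therefore
\[
\bK\subseteq[\ecn\cup\Scc(X)]_\tau^t\setminus\{X_\tau\}.
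\]
\begin{itemize}
\item Under \textbf{A}, we have $\Scc(X)=\{X\}$, and the claims follow.
\item Under \textbf{B}, each node of $\bK$ reaches $Y_t$ by a directed path that stays at time $t$ and avoids $X_t$. So $\bK\subseteq[\An(Y,\Gs\setminus\{X\})]_t$. This set is disjoint from $[\Scc(X)]_t$, and the claims follow.
\item Under \textbf{C}, we have $\ecn=\Scc(X)=\{X,Y\}$, so $\bJ\subseteq\{X_\tau,Y_\tau\}$ and $\bK\subseteq\{Y_\tau,X_t,Y_t\}$. A directed path that witnesses membership in $\bJ$ or in $\bK$ stays in that set. Thus $Y_\tau\in\bJ$ requires $Y_\tau\to X_\tau$. As $Y$ has no self-loop, $Y_\tau\in\bK$ requires $Y_\tau\to X_t\to Y_t$. By Assumption~\ref{ass:stat}, the two together would give the cycle $X_t\to Y_t\to X_t$. So $\bJ\cap\bK=\emptyset$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
If $X\notin\An(Y)$, then $Y_t$ descends from $X_\tau$ in no compatible FT-DAG, and the intervention leaves it unchanged. Assume $X\in\An(Y)$. Under \textbf{A}, \textbf{B} or \textbf{C}, the set $[\Pa(\Scc(X))]_{\tau-\gm}^{\tau}\setminus\bD$ contains $\partial\bJ$ in every compatible FT-DAG, by Lemma~\ref{lem:locate}. It is valid in all of them by Lemma~\ref{lem:boundary} and \ref{F1}.

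Conversely, suppose that the three conditions fail and that $\bZ$ is valid in every compatible FT-DAG. Their failure lets us choose $U\in\Scc(X)\setminus\{X\}$ such that
\begin{itemize}
\item if $\gamma=0$, then $U\in\An(Y,\Gs\setminus\{X\})$;
\item if $\gamma=1$, then $U\ne Y$ or $Y$ has a self-loop.
\end{itemize}
Let $W$ be the second node of a directed path from $X$ to $U$, and put
\[
\bR=\De(W,\Gs\setminus\{X\}),\qquad \bF=[\bR]_\tau\cup[\De(X)]_{\tau+1}^t .
\]
Then $U\in\bR$ and $Y_t\in\bF$. Since $W\in\An(X)$, the set $\bR$ also contains a parent $P$ of $X$.

By a \emph{tree} we mean a subtree of $\Gs$ directed away from its root. Any tree can be extended to span all descendants of its root. Given a tree $T$, let $\G_T$ have every edge of $\Gs$ at each lag $1,\dots,\gm$, and the edges of $T$ at lag $0$. As $\Gs$ has a cycle, $\gm\ge1$, so $\G_T$ is a compatible FT-DAG. We write $\reach$ for a directed path, possibly of length zero.

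\emph{First tree: $\bZ$ avoids $\bF$.} Start with the edge $X\to W$, span $\bR$ from $W$, and extend the result to a tree $T$ spanning $\De(X)$. In $\G_T$ we have $X_r\to W_r\reach P_r\to X_{r+1}$ for $\tau\le r<t$. Hence every node of $\bF$, including $Y_t$, descends from the child $W_\tau$ of $X_\tau$. By \ref{F2}, $\bZ\cap\bF=\emptyset$.

\emph{Second tree: $\bZ$ meets $\bF$.} Span $\De(U,\Gs\setminus\{X\})$ from $U$, and extend the result to a tree $T'$ spanning $\De(U)=\De(X)$. In $\G_{T'}$ we have a path $U_\tau\reach X_\tau$. We also have a path $U_\tau\reach Y_t$ that avoids $X_\tau$:
\begin{itemize}
\item If $\gamma=0$, take the tree path from $U$ to $Y$.
\item If $\gamma=1$, take the tree path with its first edge at lag $1$, or the self-loop if $U=Y$.
\item If $\gamma\ge2$, let $Q\ne U$ be a parent of $U$ in $\Scc(X)$. The tree path with its first edge at lag $1$ gives $U_\tau\reach Q_{\tau+1}\to U_{\tau+2}$. Repeat $U_r\reach Q_r\to U_{r+1}$ until time $t$, and end with $U_t\reach Y_t$.
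\end{itemize}
Apart from $X_\tau$, both paths lie in $\bF$, because their nodes at time $\tau$ are reached from $U$ without passing through $X$. Joining them at the last node of the second path that lies on the first gives a back-door path from $X_\tau$ to $Y_t$ with no collider. By \ref{F2}, $\bZ$ contains an inner node of this path. So $\bZ\cap\bF\neq\emptyset$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Fix a compatible FT-DAG. By Lemmas~\ref{lem:boundary} and~\ref{lem:locate} and by \ref{F1}, it suffices to show that $\bZ$ contains $\partial\bJ$ or $\partial\bK$. We combine the inclusions of Lemma~\ref{lem:locate} with the fact that the parents of $[\bW]_a^b$ lie in $[\Pa(\bW)]_{a-\gm}^b$.
\begin{description}
\item[A.1, B.1] The inclusion for $\bJ$ gives $\partial\bJ\subseteq\bZ$.
\item[A.2, A.4] The inclusion for $\bK$ gives $\partial\bK\subseteq\bZ$. In A.2 the term $[\{X\}]_{\tau+1}^t$ drops out, since it is disjoint from $\bD$ when $X$ is on no cycle.
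\item[A.3, B.2] If $X$ has no parent, then $\partial\bJ=\emptyset$. If $X$ has a parent $W$, then each $V\in\ecn$ lies on a collider-free walk $X\leftarrow W\to X\to\cdots\to V\to\cdots\to Y$. So $\ecnbd(\bZ_2)=\ecn$, and $\bK\subseteq[\ecn]_t$ gives $\partial\bK\subseteq\bZ_1$.
\item[C] The set $\bZ$ contains $\partial\{X_t,Y_t\}$, and also $\partial\{Y_\tau\}$ or $\partial\{X_\tau\}$. Since $\bK\subseteq\{Y_\tau,X_t,Y_t\}$, we have $\partial\bK\subseteq\bZ$ unless $Y_\tau\in\bK$ and $\partial\{X_\tau\}\subseteq\bZ$. In that case $Y_\tau\notin\bJ$, so $\bJ=\{X_\tau\}$ and $\partial\bJ\subseteq\bZ$.\qedhere
\end{description}
\end{proof}

The two remaining proofs concern only Section~\ref{sec:discussion}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\Gs$ be $W\to X\to Y\rightleftarrows U$ with a self-loop on $W$, and let $\gamma=0$, $\gm=1$ and $t=2$. Condition~\textbf{A} holds and $\cn=\{Y\}$. There is no back-door path from $X$ to $Y$ in $\Gs$, so the printed item A.3 with $\bZ_2=\emptyset$ accepts $\bZ=\{X_1,U_1\}$. On the times $r=0,1,2$, consider the model
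\[
W_r=W_{r-1}+\varepsilon^W_r,\quad X_r=W_r+\varepsilon^X_r,\quad U_r=Y_{r-1}+\varepsilon^U_r,\quad Y_r=X_{r-1}+U_r+\varepsilon^Y_r,
\]
where the noises are independent standard normal variables and terms at time $-1$ are omitted. The path $X_2\leftarrow W_2\leftarrow W_1\leftarrow W_0\to X_0\to Y_1\to U_2\to Y_2$ is not blocked by $\bZ$.

To compute the bias, note that $Y_2=X_1+U_1+X_0+\varepsilon^Y_1+\varepsilon^U_2+\varepsilon^Y_2$ and that $U_1$ is independent of $(X_0,X_1,X_2)$. From $\mathrm{Cov}(X_i,X_j)=1+\min(i,j)+\mathbf{1}_{i=j}$ we get $E(X_0\mid X_1,X_2)=X_1/4+X_2/8$. Hence
\[
E(Y_2\mid X_2,X_1,U_1)=\tfrac18X_2+\tfrac54X_1+U_1 .
\]
Adjustment therefore gives $Y_2$ the mean $x/8$ under $\doop(X_2=x)$. The true mean is $0$, since $X_2$ has no child.

For B.2, add $\delta X_{r-1}$ to the equation of $W_r$. The SCG gains the edge $X\to W$ and satisfies \textbf{B}. It still has no back-door path from $X$ to $Y$, so the same set is accepted. By continuity, the bias persists for small $\delta\ne0$.
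\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
The proofs of Lemma~\ref{lem:locate} and Theorem~\ref{thm:sound} apply to any subset of $\bD$ that contains $X_\tau$ and $Y_t$ and is closed under taking children in every compatible FT-DAG. So we only need to check that $\bD'$ is closed. This is clear if $\gm=0$, as there is then a single compatible FT-DAG.

Let $\gm\ge1$, and let $V_r$ be a child of a node of $\bD'$ in some compatible FT-DAG. Then $\Gs$ has a directed walk from $X$ to $V$ whose edges carry lags in $[0,\gm]$ summing to $r-\tau$. Permute the lags so that the positive ones come first, and shorten the final zero-lag part of the walk to a path $T$. In the FT-DAG $\G_T$, defined as in the proof of Theorem~\ref{thm:ident}, $V_r$ descends from $X_\tau$. Hence $V_r\in\bD'$.
\end{proof}

\end{document}
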